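# A Quantitative Admissibility Theorem for Spatial Random Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spatial random tree is generated by a probabilistic context-free grammar whose rules split a box along a coordinate axis. The Admissibility Theorem of Pollak, Siskind, Harper, and Bouman shows that such a tree fits a rectangular grid in at most one way. We prove a quantitative version for every grammar and every dimension. The probability of fitting a grid with longest side $L$ and cross-sectional area $A$ is at most $(CL^{-\kappa})^A$, where $C$ depends on the grammar and $\kappa>0$ is determined by its one-dimensional subgrammars. If none of these has a power-law tail, the probability is exponentially small in the number of pixels. Otherwise, in two or more dimensions, the exponent $\kappa$ is attained after adding one state. For each fixed grammar with rational probabilities, we also compute the total probability of admissibility, which can be transcendental, to $b$ bits in time polynomial in $b$. When this probability is positive, we obtain normalized likelihoods and an exact sampler for admissible trees.

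**Index Terms**

Admissibility, branching processes, context-free grammars, exact sampling, normalizing constants.

## I. Introduction

In this paper, we study how likely a *spatial random tree* (SRT) is to generate an image. SRTs were introduced by Pollak, Siskind, Harper, and Bouman [10] as a multidimensional extension of probabilistic context-free grammars (PCFGs). Each production rule specifies the orientation of a split but not its location. The leaves of a tree therefore need not form a grid, and the tree is called *admissible* if they do.

The Admissibility Theorem of [10] states that an admissible tree determines its grid and the position of every leaf. It follows that the probabilities $p(M)$ of the grid sizes $M$ have a sum $Z\le1$. The theorem gives no rate of decay for $p(M)$. The constant $Z$, which is needed to normalize likelihoods, is described in [10] as very difficult to compute, and sampling an admissible tree is left there as an open problem.

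The only general bound on $p(M)$ that we know of is the probability that the tree has the right number of leaves. Its asymptotic behavior was determined by Banderier and Drmota [1], and for critical grammars it decays only as a power of the number of pixels.

Our main contribution, Theorem 1, replaces this bound with

$$p(M)\le (CL^{-\kappa})^{A},$$

where $L$ is the longest side of the grid and $A$ is the product of the other sides. The exponent $\kappa$ comes from certain states, called *rods*, which generate images of constant cross-section. If no rod has a power-law length distribution, then $p(M)$ decays exponentially in the volume. In particular, any fixed SRT generates a large $D$-dimensional cube of side $n$ with probability at most $\exp(-cn^{D-1}\log n)$. For $D\geq2$, this order is attained by some grammars.

Our second contribution, Theorem 2, is an algorithm that computes $Z$ to $b$ bits in time polynomial in $b$, for each fixed grammar with rational probabilities. Direct summation can require exponentially many terms, and $Z$ need not be algebraic. When $Z>0$, the same algorithm leads to an exact sampler.

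Section II reviews the model. Section III introduces rods and proves the main theorem. Section IV treats normalization and sampling, and Section V gives two examples. Section VI discusses related work and the limits of our results. The auxiliary lemmas are proved in the Appendix.

## II. Background

### A. Spatial Random Trees and Their Shapes

We fix a dimension $D\ge1$ and a PCFG $\mathcal G$ with a set $\mathcal N$ of $\nu$ nonterminal states and a finite set $\mathcal T$ of terminal states. Its rules are

$$j\xrightarrow{d}k,\ell \qquad\text{and}\qquad j\to u,$$

where $j,k,\ell\in\mathcal N$, $u\in\mathcal T$, and $d\in\{1,\dots,D\}$ is the *orientation*. We write $P_j^d(k,\ell)$ for the probability of the first rule, and $t_j$ for the total probability of the terminal rules of $j$. The root state has distribution $\mathbf P_{root}$, and rules are chosen independently at all vertices. The symbols $c$ and $C$ denote positive constants that depend only on $\mathcal G$ and $D$ and may change between occurrences. Logarithms are natural.

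A ***shape*** is a vector $M=(M_1,\dots,M_D)$ of positive integers. Its volume, longest side, and cross-sectional area are

$$V=\prod_d M_d,\qquad L=\max_d M_d,\qquad A=V/L .$$

We write $M^{d,i}$ for $M$ with its $d$-th coordinate replaced by $i$.

**Definition 1 (Admissible trees).** *An **admissibility function** for a finite tree is a bijection from its leaves to a grid $\prod_d\{1,\dots,M_d\}$ with two properties. The leaves below each internal vertex are mapped onto a box. At a rule of orientation $d$, this box is cut perpendicularly to axis $d$, and the first child receives the part with the lower coordinates. If such a function exists, the tree is **admissible** with shape $M$.*

In [10], the second property is part of the meaning of the rules. We use the theorem of that paper in the following form.

**Lemma 1 (Admissibility Theorem [10]).** *A tree has at most one admissibility function. If its root rule has orientation $d$, it is admissible exactly when its two subtrees are admissible and their shapes agree outside coordinate $d$. Its shape is then obtained by adding their $d$-th coordinates.*

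*Proof.* An admissibility function restricts, up to translation, to one for each subtree. These are unique by induction, and the positions of the two boxes are forced. Conversely, two boxes with equal cross-sections can be placed side by side. ■

Let $p_j(M)$ be the probability that a tree with root state $j$ is admissible with shape $M$. Lemma 1 gives

$$p_j(M)=t_j1_{\{V=1\}}+\sum_{d,k,\ell}P_j^d(k,\ell)\sum_{i=1}^{M_d-1}p_k(M^{d,i})\,p_\ell(M^{d,M_d-i}). \tag{1}$$

We put

$$z_j=\sum_M p_j(M),\qquad p(M)=\sum_j\mathbf P_{root}(j)p_j(M),\qquad Z=\sum_M p(M).$$

### B. Conditioning on Finiteness

Let $q_j$ be the probability that a tree with root state $j$ is finite. We discard all rules of probability zero, all states with $q_j=0$, and all rules containing such states. This does not change $p(M)$. From now on, a *tree* is a finite tree built from the remaining rules.

A grammar is ***proper*** if every $q_j$ equals one. The standard renormalization (see, e.g., [3]) multiplies $P_j^d(k,\ell)$ by $q_kq_\ell/q_j$ and divides the terminal rule probabilities of $j$ by $q_j$. The result is a proper grammar with the same trees, in which $p_j(M)$ is replaced by $p_j(M)/q_j$. It therefore suffices to prove upper bounds for proper grammars.

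For a vector $x$ indexed by $\mathcal N$, define the matrix

$$J(x)_{jk}=\sum_{d,\ell}\big[P_j^d(k,\ell)+P_j^d(\ell,k)\big]x_\ell .$$

Draw an arc from $j$ to $k$ if $k$ is a child in a rule of $j$. A *class* is a strongly connected component of this graph, and a state is *recursive* if it lies on a cycle. We write $\operatorname{sp}$ for the spectral radius, $\mathbf 1$ for the all-ones vector, and $J(x)_{\mathcal C}$ for the principal submatrix indexed by $\mathcal C$.

**Lemma 2.** *Let $\mathcal G$ be proper.*

(i) *We have $\operatorname{sp}J(\mathbf 1)\le1$.*

(ii) *Let $\mathcal C$ be a union of classes. If $x\in[0,1]^{\mathcal N}$ and $x_j<1$ for every recursive $j\in\mathcal C$, then $\operatorname{sp}J(x)_{\mathcal C}<1$.*

*Proof.* See Appendix. ■

## III. The Probability of Admissibility

### A. Rods

**Definition 2 (Rods).** *A state $j$ is a **rod along $d$** if all trees with root state $j$ are admissible and their shapes agree outside coordinate $d$. The product of the common coordinates is denoted $w_j$, and the probability that the tree has $d$-th coordinate $n$ is denoted $f_j(n)$. A rod with only one shape is **rigid**.*

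A rigid state is a rod along every axis. We write $\mathcal U$ for the set of states that are not rods.

**Lemma 3.**

(i) *Every descendant state of a rod along $d$ is a rod along $d$. If a rule of such a rod has orientation $d'\ne d$, both children are rigid.*

(ii) *Every recursive state in $\mathcal U$ is the root state of an inadmissible tree.*

(iii) *Every rod satisfies $w_j\le2^{\nu-1}$.*

*Proof.* See Appendix. ■

A rod is thus a one-dimensional grammar over finitely many rigid blocks. The next lemma describes its length distribution. The asymptotic statement is known in sharper form [1], but we will also need the integral representation.

**Lemma 4.** *There are an integer $Q\ge1$ and a number $\theta\in[1/2,1)$ with the following properties. Let*

$$\Sigma=\{x\in\mathbb C:|x|\le\theta\}\cup\{\zeta\rho:\zeta^Q=1,\ 0\le\rho\le1\}.$$

*For every rod $j$, there is a finite complex measure $\mu_j$ on $\Sigma$ such that $f_j(n)=\int x^n\,d\mu_j(x)$ for $n\geq1$. On each residue class modulo $Q$, either $f_j(n)=O(\theta^n)$, or $f_j(n)\sim cn^{-\alpha}$ for some $\alpha>1$.*

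*Proof.* See Appendix. ■

Let $\alpha_j$ be the smallest exponent $\alpha$ that occurs for the rod $j$, with $\alpha_j=\infty$ if none occurs. The ***rod exponent*** of the grammar is

$$\kappa=\min_{j\text{ a rod}}\frac{\alpha_j}{w_j},$$

with $\kappa=\infty$ if there are no rods. By Lemmas 3 and 4, $\kappa>2^{1-\nu}$. Renormalization does not change $\kappa$.

### B. Exponential Moments

In this subsection, $\mathcal G$ is proper. By Lemma 3, $\mathcal U$ is a union of classes, and $z_j<1$ for each recursive $j\in\mathcal U$. Lemma 2 gives $\operatorname{sp}J(z)_{\mathcal U}<1$. Take a small multiple of $(I-J(z)_{\mathcal U})^{-1}\mathbf 1$ and extend it to the rods by sufficiently small positive entries. We obtain $v\in(0,1]^{\mathcal N}$ and $\gamma\in(0,1]$ such that

$$(J(z)v)_j\le v_j-\gamma\qquad\text{for all }j\in\mathcal U. \tag{2}$$

This contraction holds even when the branching process is critical. It allows us to transfer estimates from the rods to all other states. We write $E_j[g]$ for the sum of $g(T)$ over the admissible trees $T$ with root state $j$, weighted by their probabilities.

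**Lemma 5.** *Let $\phi\ge0$ be a function on admissible trees. Suppose that $\phi\le1$ on one-pixel trees, and that $\phi(T)\le1+\phi(T')+\phi(T'')$ when $T'$ and $T''$ are the two subtrees of $T$. If $E_j[e^{c_0\phi}]<\infty$ for some $c_0>0$ and all rods $j$, then $E_j[e^{c\phi}]<\infty$ for some $c>0$ and all states $j$.*

*Proof.* See Appendix. ■

We first apply the lemma to

$$\Phi(M)=A(1+\log L)=V\,\frac{1+\log L}{L}.$$

This function is subadditive under cuts, because $(1+\log L)/L$ decreases for $L\ge1$. A rod of length $n$ has $A\le w_j$ and $L\le w_jn$, so Lemma 4 supplies the required moment. Hence there are constants $c_1,C_1>0$ with

$$\sum_M p_j(M)e^{c_1\Phi(M)}\le C_1\qquad\text{for all }j. \tag{3}$$

Next, let $K(T)$ be the number of vertices of $T$ whose states are in $\mathcal U$. It vanishes on trees rooted at rods, so

$$E_j[e^{cK}]\le C\qquad\text{for all }j. \tag{4}$$

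By Section II-B, Eqs. (3,4) also hold for grammars that are not proper.

### C. The Main Theorem

**Theorem 1 (Quantitative Admissibility Theorem).** *Let $\mathcal G$ be any PCFG as in Section II-A, with rod exponent $\kappa$.*

(i) *If $\kappa<\infty$, then every shape $M$ satisfies*

$$p(M)\le(CL^{-\kappa})^A .$$

(ii) *If $\kappa=\infty$, then every shape with $p(M)>0$ satisfies*

$$e^{-CV}\le p(M)\le Ce^{-cV}.$$

(iii) *If $D\ge2$ and $\kappa<\infty$, one can add a single state to $\mathcal G$ and make it the root state, so that $\kappa$ is unchanged and*

$$p(M)\ge(cL^{-\kappa})^A$$

*for a family of shapes whose shortest sides tend to infinity.*

*Proof of* (i). We may assume that $\mathcal G$ is proper. Put $\varepsilon=\gamma/30$. For a constant $B$ to be chosen, define

$$F(M)=A^{-2}e^{BA}L^{-\kappa A}=A^{-2}e^{-V\psi(L)},\qquad \psi(x)=\frac{\kappa\log x-B}{x}.$$

It is enough to prove that

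$$p_j(M)\le\varepsilon v_jF(M)\qquad\text{for all }j\text{ and }M. \tag{5}$$

We first choose $L_0\ge2$ so that the following inequalities hold for all $L\ge L_0$, all states $j$, and all integers $A\ge1$:

$$\sum_{M'}p_j(M')\exp\Big(\frac{2\kappa\,\Phi(M')}{1+\log L}\Big)\le z_j+\varepsilon, \tag{6}$$

$$C_1(eL)^{-c_1A}\le\varepsilon v_jA^{-2}(2e)^{-\kappa A}. \tag{7}$$

Eq. (6) can be achieved by Eq. (3) and dominated convergence. Eq. (7) holds once $(eL)^{-c_1}(2e)^\kappa$ is small enough. Neither condition involves $B$.

We now choose $B$ so large that Eq. (5) holds for the finitely many shapes with $L<L_0$, and for all shapes of all rods. The latter is possible because a rod of length $n\ge w_j$ has $L=n$, $A=w_j$, and $f_j(n)\le Cn^{-\kappa w_j}$.

Let $L_1=2e^{1+B/\kappa}$. If $L_0\le L<L_1$, then $e^BL^{-\kappa}\ge(2e)^{-\kappa}$, and Eq. (5) follows from Eqs. (3,7).

It remains to treat $j\in\mathcal U$ and $L\ge\max(L_0,L_1)$, which we do by induction on $V$. Note that $\psi$ decreases on $[L_1/2,\infty)$. Fix a rule $j\xrightarrow{d}k,\ell$, and let $S$ be the corresponding inner sum in Eq. (1).

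*Case 1: some side other than the $d$-th has length at least $L/2$.* Let $M'=M^{d,i}$ and $M''=M^{d,M_d-i}$, and use primes for their parameters. Both $L'$ and $L''$ lie in $[L/2,L]$. Therefore

$$V'\psi(L')+V''\psi(L'')\ge V\psi(L),\qquad A'\ge\frac{Ai}{M_d},\qquad A''\ge\frac{A(M_d-i)}{M_d}.$$

Moreover $M_d\le2A$, since either $M_d$ or a side of length at least $L/2$ is a factor of $A$. It follows that

$$\sum_{i=1}^{M_d-1}(A'A'')^{-2}\le\frac{M_d^2}{A^4}\sum_{i=1}^{M_d-1}\Big(\frac1i+\frac1{M_d-i}\Big)^2\le\frac{7M_d^2}{A^4}\le\frac{28}{A^2}.$$

Applying the induction hypothesis to both pieces gives

$$S\le28\varepsilon^2F(M). \tag{8}$$

*Case 2: all other sides are shorter than $L/2$.* Then $M_d=L$. For $i\le L/2$, the larger piece $M^{d,L-i}$ has longest side $L-i$ and cross-sectional area $A$. The smaller piece has volume $Ai$ and longest side at most $L$, so

$$\Phi(M^{d,i})\ge Ai\,\frac{1+\log L}{L}.$$

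Since $-\log(1-x)\le2x$ on $[0,1/2]$, we obtain

$$\frac{F(M^{d,L-i})}{F(M)}=\Big(1-\frac iL\Big)^{-\kappa A}\le e^{2\kappa Ai/L}\le\exp\Big(\frac{2\kappa\,\Phi(M^{d,i})}{1+\log L}\Big).$$

We apply the induction hypothesis to the larger piece and sum over the smaller piece using Eq. (6). Either child can receive the larger piece, so

$$S\le\varepsilon F(M)\,(z_kv_\ell+v_kz_\ell+2\varepsilon). \tag{9}$$

Summing Eqs. (8,9) with the rule probabilities and using Eq. (2), we get

$$p_j(M)\le\varepsilon F(M)\big[(J(z)v)_j+30\varepsilon\big]\le\varepsilon v_jF(M).$$

This proves Eq. (5).

*Proof of* (ii). Every rod now satisfies $f_j(n)=O(\theta^n)$. The upper bound follows from Lemma 5, applied to the renormalized grammar with $\phi=V$. A tree with $V$ leaves involves one root probability and $2V-1$ rule probabilities. If all are positive, each is at least a fixed constant, which gives the lower bound.

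*Proof of* (iii). Let $j$ be a rod along $d$ with $\alpha_j/w_j=\kappa$. The new state $j_*$ has each rule of $j$ with half its original probability. It also has the rule $j_*\xrightarrow{d'}j_*,j_*$ with probability $1/(2D-2)$ for every $d'\ne d$. Stacking two rods of different lengths gives an inadmissible tree, so $j_*$ is not a rod and $\kappa$ is unchanged.

For an integer $t\geq1$, multiply every side of the cross-section of $j$ by $t$. Choose a large length $n\ge tw_j$ in a residue class on which $f_j(n)\ge cn^{-\alpha_j}$. The resulting shape has $L=n$ and $A=t^{D-1}w_j$. Any one fixed way of stacking $t^{D-1}$ rods of length $n$ gives

$$p(M)\ge\Big(\frac{f_j(n)}{4D}\Big)^{A/w_j}\ge(cL^{-\kappa})^A .$$

Letting $t\to\infty$ completes the proof. ■

If $D\ge2$ and all possible rules have positive probability, there are no rods. Part (ii) then shows that $p(M)$ decays exponentially in the volume, whether or not the branching process is critical.

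## IV. Normalization and Sampling

In this section, $\mathcal G$ is fixed and has rational probabilities. Constants depending on $\mathcal G$ are built into the algorithms, and running times count bit operations.

By Eq. (3), only cross-sections of area $O(b)$ matter for the first $b$ bits of $Z$. The relevant lengths, however, can be exponential in $b$. We show that the dependence on the length has a short description, and then solve Eq. (1) directly in that description.

### A. Piecewise Polynomial Approximation

Fix an axis $d$. We write a shape as $(m;n)$, where $n=M_d$ and $m$ lists the other sides, with product $|m|$.

Let $N=2^h$ with $h\ge1$, and divide $\{1,\dots,N-1\}$ into the *blocks* $I_i=[2^i,2^{i+1})$, $0\le i<h$. A *cell* is the intersection of a block with a residue class modulo $Q$. Let $\mathcal S_r$ be the space of functions that agree on each cell with a polynomial of degree less than $r$.

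**Proposition 1.** *For all integers $h,s\ge1$ and $r\ge Chs$, and for all $j$ and $m$, the function $p_j(m;\cdot)$ on $\{1,\dots,N-1\}$ is within $2^{-s}$ of $\mathcal S_r$ in the maximum norm.*

*Proof.* For a function $f$ on $\{1,\dots,N-1\}$, define

$$\|f\|_\Sigma=\sup\Big|\sum_n\chi_nf(n)\Big|,$$

where the supremum is over the polynomials $\chi(x)=\sum_{n=1}^{N-1}\chi_nx^n$ with $|\chi|\le1$ on $\Sigma$. We first show that

$$\|fg\|_\Sigma\le\|f\|_\Sigma\|g\|_\Sigma,\qquad \|f*g\|_\Sigma\le CN^2\|f\|_\Sigma\|g\|_\Sigma, \tag{10}$$

where $(f*g)(n)=\sum_{i=1}^{n-1}f(i)g(n-i)$ for $n<N$.

Let $\Psi(x,y)=\sum_{n,n'=1}^{N-1}\Psi_{nn'}x^ny^{n'}$. Applying the definition in each variable in turn gives

$$\Big|\sum_{n,n'}\Psi_{nn'}f(n)g(n')\Big|\le\|f\|_\Sigma\|g\|_\Sigma\max_{\Sigma\times\Sigma}|\Psi|.$$

For the pointwise product, take $\Psi=\chi(xy)$ and note that $\Sigma$ is closed under multiplication. For the convolution, take

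$$\Psi=\sum_n\chi_n\sum_{i=1}^{n-1}x^iy^{n-i}=y\,\frac{\chi(x)-\chi(y)}{x-y}-\chi(y).$$

Markov's inequality on the $Q$ unit segments of $\Sigma$, and Bernstein's inequality on its disk, give $|\chi'|\le2N^2$ on $\Sigma$. Any two points $x,y\in\Sigma$ are joined within $\Sigma$ by a path of length at most $C|x-y|$. Indeed, from a segment to the disk we pass through the point where the segment leaves the disk, and the parts of distinct segments outside the disk are a positive distance apart. Hence $|\Psi|\le CN^2$, which proves Eq. (10).

Next, let $p_j^K$ be the contribution to $p_j$ of the trees with exactly $K$ vertices in $\mathcal U$, and put

$$\beta_K=\max\Big\{1,\ \max_j\sum_m\|p_j^K(m;\cdot)\|_\Sigma\Big\}.$$

Only rods contribute to $K=0$. A rod along $d$ has a single cross-section, and its norm is at most the total variation of $\mu_j$. For a rod along another axis, $n$ takes a single value $n_0$. By Cauchy's estimate, a unit mass at $n_0$ has norm at most $\theta^{-n_0}$. Thus $\beta_0\le C$, independently of $N$.

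In Eq. (1), rules of orientation $d$ give convolutions in $n$, and the other orientations give pointwise products. Therefore, for $K\ge1$,

$$\beta_K\le CN^2\sum_{K'+K''=K-1}\beta_{K'}\beta_{K''}.$$

Comparison with the Catalan recurrence gives $\beta_K\le N^{C(K+1)}$. By Eq. (4), discarding all terms with $K>Cs$ changes $p_j(m;\cdot)$ by at most $2^{-s-1}$. The remaining function $f$ satisfies $\|f\|_\Sigma\le N^{Cs}$.

We claim that, for each $x\in\Sigma$, the sequence $\mathbf e_x(n)=x^n$ is within $2\theta^r$ of $\mathcal S_r$. Consider a cell in $I_i$. If $2^i\le r$, we interpolate exactly. If $2^i>r$ and $|x|\le\theta$, the zero polynomial suffices. Otherwise $x=\zeta\rho$ with $\theta<\rho\le1$, and $\zeta^n$ is constant on the cell. The function $n\mapsto\rho^n$ is entire and is bounded by one for $\operatorname{Re}n\ge0$. By Cauchy's estimate, its Taylor polynomial of degree $r-1$ at $3\cdot2^{i-1}$ has error at most $\sum_{t\ge r}3^{-t}\le2\theta^r$ on $I_i$. This proves the claim.

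Let $\Pi$ be the orthogonal projection onto $\mathcal S_r$. For a fixed $n$, consider the polynomial $\chi(x)=(\mathbf e_x-\Pi\mathbf e_x)(n)$. It is bounded by $2\sqrt N\theta^r$ on $\Sigma$, and its coefficients form row $n$ of $I-\Pi$. Hence

$$|(f-\Pi f)(n)|\le2\sqrt N\,\theta^r\,\|f\|_\Sigma .$$

This is at most $2^{-s-1}$ when $r\ge Chs$ with $C$ large enough. ■

### B. Recursive Computation of the Shape Probabilities

**Proposition 2.** *Given positive integers $h$, $b$, and $a\le N=2^h$, one can compute elements of $\mathcal S_r$ that approximate all the functions $p_j(m;\cdot)$ with $|m|\le a$ to within $2^{-b}$. The degree bound $r$ and the running time are polynomial in $a+h+b$.*

*Proof.* We use a working precision $s$, chosen below, and $r=\lceil Chs\rceil$ as in Proposition 1. We process the cross-sections in order of increasing $|m|$, and for each of them the blocks in increasing order. There are at most $a^{D-1}h$ steps.

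At step $(m,i)$, the unknown vector is $X=(p_j(m;n))_{j\in\mathcal N,\,n\in I_i}$. Two lengths in $I_i$ cannot sum to a length in $I_i$. Thus Eq. (1) is a linear system,

$$X=HX+Y.$$

Here $HX$ collects the terms of orientation $d$ in which one piece has its length in $I_i$. Both $H$ and $Y$ depend only on values from earlier steps. Substituting the computed values gives $\tilde H$ and $\tilde Y$. We find the vector $\tilde X$, polynomial of degree less than $r$ on each cell, that minimizes

$$\|(I-\tilde H)\tilde X-\tilde Y\|_2 .$$

We then round its coefficients as described below.

*Stability.* The matrix $H$ is nonnegative, and it is strictly triangular in $n$, so $H^N=0$. Since $\sum_np_\ell(m;n)\le q_\ell$, we have $\|H\|_\infty\le2$ and $\|H^t\|_\infty\le\|J(q)^t\|_\infty$. The matrix $J(q)$ is diagonally similar to the matrix $J(\mathbf 1)$ of the renormalized grammar. By Lemma 2(i), $\|J(q)^t\|_\infty\le C(1+t)^{\nu-1}$, and so

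$$\|(I-H)^{-1}\|_\infty\le CN^\nu .$$

Suppose that all earlier values have error at most $\eta$, where $2^{-s}\le\eta\le N^{-C_2}$ for a sufficiently large constant $C_2$. Each rule contributes fewer than $N$ products to an entry. Therefore

$$\|\tilde H-H\|_\infty\le2N\eta,\qquad\|\tilde Y-Y\|_\infty\le3N\eta,\qquad\|(I-\tilde H)^{-1}\|_\infty\le2CN^\nu .$$

In the perturbed system and the maximum norm, the true vector $X$ has residual at most $5N\eta$. Its approximation from Proposition 1 has residual at most $9N\eta$. The least-squares solution consequently has residual at most $9\sqrt{\nu N}\,N\eta$, and

$$\|\tilde X-X\|_\infty\le2CN^\nu\big(9\sqrt{\nu N}+5\big)N\eta .$$

Including a rounding error of $2^{-s}$, each step multiplies the error bound by at most $N^{C_2}$, if $C_2$ is large enough. We take $C_2$ to be an integer and set

$$s=b+C_2h(a^{D-1}h+1).$$

Starting from $\eta=2^{-s}$, the error bound then never exceeds $2^{-b}N^{-C_2}$.

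*Complexity.* On each cell, we use a polynomial whose degree is less than both $r$ and the number of points of the cell. Its values are bounded by two, so Lagrange interpolation bounds its coefficients by $N^{O(r)}$. Rounding them to multiples of $2^{-s}N^{-r}$ changes the values by at most $2^{-s}$. All stored numbers thus have $O(s+rh)$ bits.

Call a polynomial restricted to a finite arithmetic progression of difference $Q$ a *piece*. The product of two pieces is a piece, and their convolution is a sum of at most three pieces. These operations, and the sum of the values of a piece, can be computed exactly in polynomial time with the formulas for sums of powers.

It follows that $\tilde Y$, and the images under $I-\tilde H$ of the at most $\nu Qr$ basis monomials, are sums of polynomially many pieces of degree at most $2r$. The normal equations can therefore be formed and solved exactly in polynomial time. They are nonsingular because $I-\tilde H$ is invertible. ■

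### C. Likelihood Computation and Exact Sampling

**Theorem 2.** *For every fixed dimension and every fixed PCFG with rational probabilities, $Z$ can be computed deterministically to within $2^{-b}$ in time polynomial in $b$.*

*Proof.* Let $\mathcal M_a$ be the set of shapes with $A\le a$ and $L<4^a$. It has at most $Da^{D-1}4^a$ elements. Every other shape has $\Phi(M)>a$, so Eq. (3) gives

$$\sum_{M\notin\mathcal M_a}p(M)\le Ce^{-ca}. \tag{11}$$

Choose $a=O(b)$ so that this is at most $2^{-b-1}$.

Assign each shape to the first axis $d$ along which it is longest. For fixed $d$ and $m$, the lengths $n$ of the assigned shapes in $\mathcal M_a$ form an interval. Apply Proposition 2 along each axis, with $h=2a$ and accuracy $2^{-b-1}/|\mathcal M_a|$. Then sum the resulting piecewise polynomials over these intervals, with weights $\mathbf P_{root}(j)$. ■

The center recursion of [10] computes the unnormalized probability $\mathbf P(\mathbf u)$ of an image exactly in polynomial time. If $Z>0$, Theorem 2 therefore gives the normalized likelihood $\mathbf P'(\mathbf u)=\mathbf P(\mathbf u)/Z$ with relative error $2^{-b}$, in time polynomial in $b$ and the number of pixels.

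We now turn to the sampling problem posed in [10].

**Proposition 3.** *For a fixed PCFG with rational probabilities and $Z>0$, a tree conditioned on admissibility can be sampled exactly using fair random bits. Its shape is produced first, in binary, in finite expected time. Given the shape, the tree is produced in expected time polynomial in $V$.*

*Proof.* List the shapes of $\mathcal M_1$, then those of $\mathcal M_2\setminus\mathcal M_1$, and so on. Order each part lexicographically by $(d,m,n)$, with $d$ assigned as in the last proof. Give the shapes consecutive subintervals of $[0,1]$ of lengths $p(M)/Z$. We output the shape whose interval contains a uniform random number $U$.

The list of $\mathcal M_a$ consists of polynomially many runs in which only $n$ varies. By Proposition 2 and Theorem 2, any of its interval endpoints can be computed to within $\eta_a=2^{-a}/|\mathcal M_a|$ in time polynomial in $a$.

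In round $a=1,2,\dots$, we read $U$ to accuracy $\eta_a$ and search $\mathcal M_a$ by bisection. We stop if the error bounds certify an interval containing $U$. A round can fail only if $U$ is within $4\eta_a$ of an endpoint or lies beyond the last one. By Eq. (11), this has probability at most $Ce^{-ca}$. Since round $a$ takes time polynomial in $a$, the expected total time is finite.

Given $M$, we compute $p_j(M')$ exactly from Eq. (1) for all $M'\le M$. These rational numbers have $O(V)$ bits. We draw the root state with probability proportional to $\mathbf P_{root}(j)p_j(M)$. We then draw each rule and split location with probability proportional to its term in Eq. (1), as in the recursive method of [8]. The normalizing factors telescope, so each tree $T$ of shape $M$ is drawn with probability $\mathbf P(T)/p(M)$. ■

## V. Examples

Both examples have $D=2$. They use a state $j_1$ with the rules $j_1\xrightarrow{2}j_1,j_1$ and $j_1\to u$, each of probability $1/2$. This state is a rod which generates a single row. Its length has generating function $1-\sqrt{1-y}$ and distribution

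$$f(n)=\left|\binom{1/2}{n}\right|\sim\frac{n^{-3/2}}{2\sqrt\pi}.$$

**Example 1.** Add the root state of Theorem 1(iii), so that $\kappa=3/2$. The number of rows also has distribution $f$, and hence

$$p(M)=f(M_1)f(M_2)^{M_1}.$$

For all $M_1\le M_2$, this gives $\log p(M)=-\tfrac32A\log L+O(A)$, which matches Theorem 1(i).

The number of leaves has generating function $1-(1-y)^{1/4}$. Counting leaves therefore bounds the probability of an $n\times n$ image only by $O(n^{-5/2})$, whereas the true value is $\exp(-\tfrac32n\log n+O(n))$. A tree from this grammar has infinite expected size, so generating complete trees and rejecting the inadmissible ones takes infinite expected time. ■

**Example 2.** Let the root state have the single rule $j_0\xrightarrow{1}j_1,j_1$. A tree is admissible when its two rows have equal lengths. Gauss's hypergeometric summation gives

$$Z=\sum_{n\ge1}\binom{1/2}{n}^2=\frac4\pi-1 .$$

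Thus $Z$ can be transcendental for a rational grammar with two states. Truncating the series at length $n$ leaves an error of order $n^{-2}$, so direct summation needs on the order of $2^{b/2}$ terms for $b$ bits. ■

## VI. Discussion and Conclusions

### A. One-Dimensional Grammars

For $D=1$, every state is a rod, and Theorem 1 reduces to known tail estimates [1]. The constant $Z$ is then an extinction probability, which Etessami, Stewart, and Yannakakis [5] approximate in polynomial time by solving a finite polynomial system. Example 2 shows that $Z$ need not be algebraic when $D=2$.

Bodini and Durand [2] recently gave linear-time samplers for context-free trees of a prescribed size. They too draw a short summary before building the tree. Their conditioning fixes one total size, whereas admissibility imposes a constraint at every split.

### B. Related Techniques

Case 2 in the proof of Theorem 1 adapts the "one large summand" argument for heavy-tailed convolutions [4]. Case 1 uses the familiar inverse-square majorant for quadratic recurrences. The two cases work together because the constants can be chosen uniformly in the cross-section.

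Fill, Flajolet, and Kapur [6] showed that singularity analysis is preserved by pointwise products of coefficient sequences. Proposition 1 is related in spirit, but needs bounds that are uniform over a growing number of products. Projecting convolutions onto piecewise polynomials on refined grids is an idea from numerical analysis; see Hackbusch [9].

### C. Picture Grammars and the Dependence on the Grammar

Without probabilities, two-dimensional SRT grammars are the Kolam picture grammars, which go back to [13]. Sets of shapes generated by such concatenations have been studied recently in [12]. Later versions of the SRT model address inference for a given image domain or a given collection of regions [14, 15].

Průša and Reinhardt [11] proved that emptiness is undecidable for Kolam grammars. In our notation, it is undecidable whether $Z>0$. The exponent $\kappa$ does not record whether the rods can actually be assembled, and we do not claim that Theorem 1(i) is tight for every individual grammar. Part (iii) shows that no larger exponent follows from the rods alone.

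The restriction to a fixed grammar in Theorem 2 is also needed, unless #P problems can be solved in polynomial time. To see this, take a subset-sum instance with positive integers $n_1,\dots,n_t$ and target $n_0$. A rigid row of length $n$ can be built from $O(\log n)$ states by doubling. Concatenate $t$ independent rows, the $i$-th having length $2$ or $2+n_i$ with equal probabilities. Stack the result on a rigid row of length $2t+n_0$. Then $2^tZ$ is the number of solutions, and $t+2$ bits of $Z$ determine it.

We have not tried to optimize the polynomial in Theorem 2. It remains to be seen whether the recursion of Section IV-B can be made fast enough to train SRTs by maximizing the normalized likelihood.

## Appendix

### Proof of Lemma 2

(i) For $0<y<1$, let $x_j(y)$ be the expectation of $y$ raised to the number of leaves of a tree with root state $j$. Then

$$x_j=t_jy+\sum_{d,k,\ell}P_j^d(k,\ell)x_kx_\ell .$$

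Differentiating gives $x'\ge J(x)x'$, where $x'$ is finite and strictly positive. Hence $\operatorname{sp}J(x(y))\le1$. Since the grammar is proper, $x(y)\to\mathbf 1$ as $y\uparrow1$, and the claim follows by continuity.

(ii) The matrix $J(x)_{\mathcal C}$ is block triangular, so it suffices to consider one class $\mathcal B$. A nonrecursive class gives a zero block. Otherwise $J(\mathbf 1)_{\mathcal B}$ is irreducible and dominates $J(x)_{\mathcal B}$.

Suppose that no rule with parent in $\mathcal B$ has both children in $\mathcal B$. Then $J(\mathbf 1)_{\mathcal B}$ is substochastic. Some row sum is less than one, because these states have finite trees. Its spectral radius is therefore less than one.

If some such rule has both children in $\mathcal B$, then an entry of $J(x)_{\mathcal B}$ is strictly smaller than the corresponding entry of $J(\mathbf 1)_{\mathcal B}$. The Perron–Frobenius theorem and part (i) give $\operatorname{sp}J(x)_{\mathcal B}<\operatorname{sp}J(\mathbf 1)_{\mathcal B}\le1$. ■

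### Proof of Lemma 3

Call a state *safe* if all its trees are admissible. Let $j$ be safe and have a rule $j\xrightarrow{d'}k,\ell$. Any tree of $k$ can be paired with any tree of $\ell$. By Lemma 1, all these trees are admissible and their shapes agree outside coordinate $d'$. Thus $k$ and $\ell$ are rods along $d'$.

If $j$ is a rod along $d\ne d'$, the sum of the two $d'$-th coordinates is the same for all pairs. Each is then constant, so $k$ and $\ell$ are rigid. This proves (i).

All descendant states of a safe state are therefore rods. A recursive state is its own descendant, so a safe recursive state is a rod. This proves (ii).

A smallest tree with root state $j$ repeats no state along a path from the root. It has at most $2^{\nu-1}$ leaves, and $w_j$ is at most its volume. This proves (iii). ■

### Proof of Lemma 4

We may assume that $\mathcal G$ is proper. Let $\mathcal C$ be the set of rods along $d$, and put $G_j(y)=\sum_nf_j(n)y^n$. By Lemma 3(i),

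$$G_j=R_j(y)+\sum_{k,\ell}P_j^d(k,\ell)G_kG_\ell,\qquad j\in\mathcal C, \tag{12}$$

where the polynomial $R_j$ accounts for terminal rules and other orientations, and $R_j(0)=0$. The Jacobian of the right side with respect to $G$ vanishes at the origin. Each $G_j$ is therefore algebraic [7, Section VII.6]. It is also continuous and bounded by one on the closed unit disk.

For each rod that is not rigid, choose two distinct possible lengths. Let $Q$ be a positive common multiple of their differences, taken over all rods and all axes. If $|y|=1$ and $y^Q\ne1$, then $|G_j(y)|<1$ for each such rod. This includes every recursive rod, since a recursive state has trees of different volumes.

The Jacobian of Eq. (12) is dominated in modulus by $J(x)_{\mathcal C}$, where $x_j=|G_j(y)|$ for $j\in\mathcal C$. By Lemma 2(ii), its spectral radius is less than one. The implicit function theorem then shows that every $G_j$ is analytic at $y$.

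An algebraic function has finitely many singular points. We can thus choose a common $\theta\in[1/2,1)$ so that every $G_j$ continues analytically to the disk $|y|\le1/\theta$, slit along the segments $\zeta[1,1/\theta]$ with $\zeta^Q=1$. Near each $\zeta$, it has a convergent Puiseux expansion [7, Section VII.7]. This expansion has no negative powers because $G_j$ is bounded in the unit disk. The jump across the slit therefore has only positive powers.

Deforming the contour in Cauchy's formula and substituting $x=1/y$ on the slits, we obtain

$$f_j(n)=\frac1{2\pi\mathrm i}\int_{|y|=1/\theta}G_j(y)y^{-n-1}dy+\sum_{\zeta^Q=1}\zeta^n\int_\theta^1\rho^n\sigma_\zeta(\rho)\,d\rho .$$

Here each $\sigma_\zeta$ is analytic on $[\theta,1)$ and has a convergent expansion in positive fractional powers of $1-\rho$. This is the required representation by a finite measure on $\Sigma$.

The first integral is $O(\theta^n)$. On a fixed residue class, the function $\sigma=\sum_\zeta\zeta^n\sigma_\zeta$ does not depend on $n$. Either it vanishes identically, or $\sigma(\rho)\sim c'(1-\rho)^\tau$ with $c'\ne0$ and $\tau>0$. In the latter case, $f_j(n)\sim c'\,\Gamma(1+\tau)n^{-1-\tau}$, and $c'>0$ because $f_j\ge0$. ■

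### Proof of Lemma 5

Put $\varepsilon=\gamma/2$. By dominated convergence, we can choose $c>0$ so that $4(e^c-1)\le\varepsilon\gamma/2$ and $E_j[e^{c\phi}-1]\le\varepsilon v_j$ for all rods $j$. Let

$$\Delta_j^h=E_j\big[(e^{c\phi}-1)1_{\{V\le h\}}\big].$$

We show by induction on $h$ that $\Delta_j^h\le\varepsilon v_j$ for all $j$. This holds for $h=0$, and it holds for rods for every $h$.

For a tree $T$ with subtrees $T'$ and $T''$, put $\xi'=e^{c\phi(T')}$ and $\xi''=e^{c\phi(T'')}$. Then

$$e^{c\phi(T)}-1\le(e^c-1)\xi'\xi''+(\xi'-1)+(\xi''-1)+(\xi'-1)(\xi''-1).$$

All terms on the right are nonnegative. We may therefore sum over all pairs of admissible subtrees with at most $h$ leaves each, whether or not their shapes match. By the induction hypothesis, the weighted sums of $\xi'$ and of $\xi''$ are at most two. A one-pixel tree contributes at most $e^c-1$ times its probability. For $j\in\mathcal U$, Eq. (2) now gives

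$$\Delta_j^{h+1}\le4(e^c-1)+\varepsilon(J(z)v)_j+\varepsilon^2\le\frac{\varepsilon\gamma}2+\varepsilon(v_j-\gamma)+\frac{\varepsilon\gamma}2=\varepsilon v_j .$$

Letting $h\to\infty$ proves the lemma. ■

## References

[1] C. Banderier and M. Drmota. Formulae and asymptotics for coefficients of algebraic functions. *Combinatorics, Probability and Computing*, 24(1):1-53, 2015.

[2] O. Bodini and F. Durand. Entropic sampling of exact-size context-free trees in linear time. arXiv:2612.02661, 2026.

[3] Z. Chi. Statistical properties of probabilistic context-free grammars. *Computational Linguistics*, 25(1):131-160, 1999.

[4] J. Chover, P. Ney, and S. Wainger. Functions of probability measures. *Journal d'Analyse Mathématique*, 26:255-302, 1973.

[5] K. Etessami, A. Stewart, and M. Yannakakis. Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars. In *Proceedings of the 44th ACM Symposium on Theory of Computing*, 2012.

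[6] J.A. Fill, P. Flajolet, and N. Kapur. Singularity analysis, Hadamard products, and tree recurrences. *Journal of Computational and Applied Mathematics*, 174:271-313, 2005.

[7] P. Flajolet and R. Sedgewick. *Analytic Combinatorics.* Cambridge University Press, 2009.

[8] P. Flajolet, P. Zimmermann, and B. Van Cutsem. A calculus for the random generation of labelled combinatorial structures. *Theoretical Computer Science*, 132:1-35, 1994.

[9] W. Hackbusch. Fast and exact projected convolution for non-equidistant grids. *Computing*, 80:137-168, 2007.

[10] I. Pollak, J.M. Siskind, M.P. Harper, and C.A. Bouman. Spatial random trees and the Center-Surround algorithm. Technical report TR-ECE-03-03, Purdue University, 2003.

[11] D. Průša and K. Reinhardt. Undecidability of the emptiness problem for context-free picture languages. *Theoretical Computer Science*, 679:118-125, 2017.

[12] P. San Pietro, S. Crespi Reghizzi, and A. Restivo. Guillotine and tiling cofiniteness in unary picture languages. arXiv:2608.24260, 2026.

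[13] G. Siromoney, R. Siromoney, and K. Krithivasan. Picture languages with array rewriting rules. *Information and Control*, 22:447-470, 1973.

[14] J.M. Siskind, J. Sherman, Jr., I. Pollak, M.P. Harper, and C.A. Bouman. Spatial random tree grammars for modeling hierarchical structure in images with regions of arbitrary shape. *IEEE Trans. Pattern Anal. Mach. Intell.*, 29(9):1504-1519, 2007.

[15] W. Wang, I. Pollak, T.-S. Wong, C.A. Bouman, M.P. Harper, and J.M. Siskind. Hierarchical stochastic image grammars for classification and segmentation. *IEEE Trans. Image Processing*, 15:3033-3052, 2006.
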